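# Phase Transition of Markov–Bernoulli Random Fields Under a Constant Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract—** The response of the Markov–Bernoulli random field of Idier and Goussard to uniform evidence is studied. The prior, with positive transition probabilities and break probability $\epsilon>0$, is multiplied by a factor $\ell$ for each boundary site. The result is shown to be equivalent to an Ising ferromagnet in a complex field. A Lee–Yang theorem follows: the limiting density of boundary sites is analytic in $\ell>0$, except possibly at one explicit value $\ell_c<1$. The behavior at $\ell_c$ depends on the largest transition probability $\mu$. If the transition probabilities are comparable and bounded away from one, and if $\epsilon$ is small compared with $\mu^3/\log^{3/2}(2/\mu)$, the density jumps at $\ell_c$ by almost its entire prior value. If $\epsilon$ is large compared with $\mu^3\log(2/\mu)$, there is no jump. The consequences for boundary detection are described.

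**Index Terms—** Markov random fields, unilateral processes, phase transitions, Lee–Yang zeros, voter model, modeling of stratified media.

## I. INTRODUCTION

UNILATERAL Markov random fields are attractive priors because they are explicitly normalized and easy to sample. The Markov–Bernoulli random field (MBRF), built by Idier and Goussard [1] along the lines of Pickard [2], is such a prior for layered media. Its layer boundaries run laterally, split and merge, and break with a small probability $\epsilon$. Yet each column is an independent Bernoulli sequence. The prior itself mixes well: for $\epsilon>0$, its transition columns form a positive-rate cellular automaton with a product invariant measure, and such automata are exponentially ergodic [3].

Estimation, however, uses the prior multiplied by a likelihood. The simplest likelihood gives the same factor $\ell$ to every boundary site. It arises from a sparsity penalty, or from a record in which nothing is detected. The one-dimensional Bernoulli prior responds smoothly: its density $\lambda$ becomes $\lambda\ell/(1-\lambda+\lambda\ell)$. Does the MBRF, which has the same columns, also respond smoothly, or can an arbitrarily small change of $\ell$ erase the layers? To our knowledge, this question has not been raised.

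Two bodies of work come close to it. The first concerns continuous-time particle systems biased by their activity. Under hard kinetic constraints, which correspond to $\epsilon=0$, a transition occurs at zero bias [4], [5]. Jack, Mayer, and Sollich [6] described a hidden symmetry of reversible branching and coalescence. Elmatad *et al.* [7] used such a symmetry to locate coexistence at nonzero bias in a softened model. They obtained the critical point by free fermions when the diffusion constant is specially tuned, and supported the general picture by simulations and mean-field arguments (see also [8]). The idea of a symmetry exchanging a dense and a dilute phase is due to these authors.

The second body of work applies the methods of Lee and Yang [9] and Asano [10] to graph polynomials [11]–[13]. The nearest result is the cardioid that contains the zeros of edge cover polynomials [13]. It leaves no room for a transition at positive weights.

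This paper answers the question without relying on an exact solution. For all parameters in $(0,1)$, we prove that at most one ratio is singular, and we compute it. For every choice of positive transition probabilities, we prove that the density jumps there when $\epsilon$ is small enough. For comparable transition probabilities, we determine up to logarithmic factors how small $\epsilon$ must be.

Section II contains the analysis. The problem is stated in Section II-A and spin variables are introduced in Section II-B. Zeros are located in Section II-C, and the critical ratio is examined in Sections II-D and II-E. Section III applies the results to detection, and Section IV lists what remains open. The longer proofs are in the Appendices.

## II. ANALYSIS OF THE WEIGHTED MODEL

### A. Problem Statement

Let $D=\{(-1,1),(0,1),(1,1)\}$. For a site $x=(i,j)\in\mathbb Z^2$, the sites $x-d$, $d\in D$, are its *parents* and the sites $x+d$ are its *children*. Each site carries a binary location variable $q_x$. Each edge from $x$ to $x+d$ carries a binary transition variable.

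The parameters are $\mu_d\in(0,1)$, $d\in D$, and $\epsilon\in(0,1)$. Under the cell measure $\tau$ of [1], the three transition variables are independent, with means $\mu_d$. The location variable equals 1 if one of them is set, and equals 1 with probability $\epsilon$ otherwise. Its mean is
$$\lambda=1-(1-\epsilon)\prod_d(1-\mu_d).$$
On a rectangle $\Lambda$, the law of the MBRF [1, eq. (12)] can be written as
$$P(t,q)=\prod_{\text{edges}}\tau(t)\prod_{x\in\Lambda}\frac{\tau(q_x\mid t_x^{\rm in})\,\tau(q_x\mid t_x^{\rm out})}{\tau(q_x)}.\tag{1}$$
The free boundary of [1] amounts to summing over the *crossing* edges, which have exactly one endpoint in $\Lambda$.

Let $a_x$ equal $1-\epsilon$ if no incoming transition of $x$ is set, and 0 otherwise. Define $b_x$ likewise from the outgoing transitions. Summing (1) over $q$ gives
$$Z^+_\Lambda\triangleq E\prod_{x\in\Lambda}\ell_x^{q_x}=E_t\prod_{x\in\Lambda}V_x,\qquad V_x=\frac{a_xb_x}{1-\lambda}+\frac{\ell_x}{\lambda}(1-a_x)(1-b_x),\tag{2}$$
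where $E_t$ averages over independent transition variables. The last expression defines $Z_\Lambda^+$ for any finite $\Lambda$. We define $Z^-_\Lambda$ by inserting the indicator that no crossing edge is set, and $Z^{\rm per}_n$ by using the $n\times n$ torus, $n\ge3$.

Take $\ell_x=\ell>0$. Since $\epsilon>0$, $V_x$ lies between two positive constants, so (2) is the partition function of a bounded finite-range interaction. Hence the limit
$$f(\ell)=\lim|\Lambda|^{-1}\log Z_\Lambda$$
exists along growing rectangles or parallelograms, and is the same for the three boundary conditions [14, ch. 6]. It is convex in $\log\ell$. The density of boundary sites is $\rho(\ell)=\ell f'(\ell)$, wherever the derivative exists.

### B. Introducing Spin Variables

Define $K_d,K,\eta,\gamma,\zeta$ by
$$1-\mu_d=e^{-4K_d},\qquad K=\sum_dK_d,\qquad 1-\epsilon=e^{-2\eta},$$
$$\gamma=e^{-2(K+\eta)},\qquad \zeta(\ell)=\gamma^2+\frac{\lambda(1-\epsilon)}{\ell}.$$
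Note that $\gamma^2=(1-\epsilon)(1-\lambda)$. Therefore $\zeta=1$ exactly at
$$\boxed{\ \ell_c=\frac{\lambda(1-\epsilon)}{\lambda(1-\epsilon)+\epsilon}\ }\tag{3}$$

Attach two binary variables $u_x,v_x$ to each site, and set
$$g_x(0,0)=1,\qquad g_x(0,1)=g_x(1,0)=-\gamma,\qquad g_x(1,1)=\zeta(\ell_x).$$
Consider the sum
$$S=\sum_{u,v}\ \prod_{x\in\Lambda}g_x(u_x,v_x)\prod_{(x,d)}\exp\big(-2K_d\mathbf 1\{v_x\ne u_{x+d}\}\big),\tag{4}$$
where the second product is over the edges touching $\Lambda$. Write $S^+$ when $u=v=0$ outside $\Lambda$, $S^-$ when $u=v=1$ outside $\Lambda$, and $S^{\rm per}$ on the torus.

*Property 1:* For each boundary condition, $Z=k\,S\prod_x(\ell_x/\lambda)$. Here $k=1$ for $Z^+$ and $Z^{\rm per}$, and $k=\prod_{\rm crossing}e^{-2K_d}$ for $Z^-$.

*Proof:* We have $V_x=(\ell_x/\lambda)\big[1-a_x-b_x+a_xb_x\,\zeta(\ell_x)/\gamma^2\big]$. Expand the product, with $u_x$ and $v_x$ the exponents of $a_x$ and $b_x$. By independence,
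$$E_t\prod_x a_x^{u_x}b_x^{v_x}=(1-\epsilon)^{\sum_x(u_x+v_x)}\prod_{(x,d)}e^{-4K_d\max(v_x,u_{x+d})},$$
with $u=v=0$ outside $\Lambda$. Since $2\max(v,u)=v+u+\mathbf 1\{v\neq u\}$, this equals $\gamma^{\sum(u_x+v_x)}$ times the edge product in (4). For $Z^-$, the indicator has the effect of setting the outer variable of each crossing edge to 1. This leaves one extra factor $e^{-2K_d}$ per crossing edge. □

*Remark:* For $\ell>0$, $g(u,v)=(-\sqrt\zeta)^{u+v}(\gamma/\sqrt\zeta)^{\mathbf 1\{u\ne v\}}$ with $\gamma<\sqrt\zeta$. Thus (4) is an Ising ferromagnet at the negative fugacity $-\sqrt\zeta$, which crosses the unit circle at $\ell=\ell_c$.

### C. Location of the Zeros

Define two open sets of nonzero complex ratios by
$$\Omega_\pm=\big\{\ell:\ \pm(1-|\zeta(\ell)|^2)>2\gamma\,|1-\zeta(\ell)|\big\}.$$
In coordinates $\zeta=1+Re^{i\varphi}$, the remaining region is $|R+2\cos\varphi|\le2\gamma$. It lies between the two loops of a limaçon whose node is $\zeta=1$.

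*Theorem 1:* If every $\ell_x$ lies in $\Omega_+$, then $Z_\Lambda^+\neq0$ and $Z_n^{\rm per}\ne0$. If every $\ell_x$ lies in $\Omega_-$, then $Z^-_\Lambda\ne0$ and $Z_n^{\rm per}\neq0$. Moreover, $(\ell_c,\infty)\subset\Omega_+$ and $(0,\ell_c)\subset\Omega_-$.

*Corollary 1:* The density $\rho$ is analytic on $(0,\ell_c)$ and on $(\ell_c,\infty)$. Its one-sided limits $\rho_\pm$ at $\ell_c$ satisfy $0\le\rho_-\le\rho_+\le\rho(1)=\lambda$.

*Proof of Theorem 1 and Corollary 1:* See Appendix A.

### D. Structure at the Critical Ratio

Let $\ell=\ell_c$. Then (4) is invariant under the flip $(u,v)\to(1-u,1-v)$, which exchanges $S^+$ and $S^-$. Let $\langle\cdot\rangle$ denote the average in $S^+$, whose weights are signed. Let $N^\pm=\ell\,\partial_\ell\log Z^\pm_\Lambda$ be the mean numbers of boundary sites.

*Property 2:* $N^+-N^-=(1-\gamma^2)\sum_{x\in\Lambda}\big(1-\langle u_x\rangle-\langle v_x\rangle\big)$.

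*Proof:* At $\ell_c$ we have $\ell\zeta'=-(1-\gamma^2)$, so
$$N^+=|\Lambda|-(1-\gamma^2)\sum_x\langle u_xv_x\rangle.$$
By the flip, $N^-$ is given by the same formula with $(1-u_x)(1-v_x)$ in place of $u_xv_x$. Subtract. □

The signs disappear once $u$ is summed out. Put $\sigma_x=1-2v_x$, so that $\sigma=+$ outside $\Lambda$. Let $A_x$ be the sum of the $K_d$ for which $\sigma_{x-d}=\sigma_x$.

*Property 3:* The marginal of $\sigma$ under $\langle\cdot\rangle$ is the probability measure
$$\mathbb P(\sigma)\propto\prod_{x\in\Lambda}\sinh(\eta+2A_x)\prod_{x\notin\Lambda}e^{-2(K-A_x)}.\tag{5}$$

*Proof:* For $x\in\Lambda$, collect $g_x$ and the three edges entering $x$. The choices $u_x=v_x$ and $u_x\neq v_x$ contribute
$$e^{-2(K-A_x)}-\gamma e^{-2A_x}=2e^{-2K-\eta}\sinh(\eta+2A_x).$$
For $x\notin\Lambda$, only the first term is present. □

### E. Existence and Absence of the Jump

Let $\mu=\max_d\mu_d$.

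*Theorem 2:* For all $\theta,\delta\in(0,1)$, there exists $c_0>0$ with the following property. If $\theta\mu\le\mu_d\le1-\theta$ for every $d$, and
$$0<\epsilon\le c_0\,\mu^3/\log^{3/2}(2/\mu),$$
then $\rho_+-\rho_-\ge(1-\delta)\lambda$. In particular, $\rho_-\le\delta\lambda$ and $\rho_+\ge(1-\delta)\lambda$.

*Proof:* See Appendix C.

Every triple $(\mu_d)\in(0,1)^3$ satisfies the first assumption for some $\theta$. Hence it produces a first-order transition for all sufficiently small $\epsilon>0$.

*Theorem 3:* There is an absolute constant $C_0$ such that $\rho_+=\rho_-$ whenever $\epsilon\ge C_0\,\mu^3\log(2/\mu)$.

*Proof:* See Appendix D.

*Remark:* The exponent 3 can be understood informally. The measure (5) is a voter model with noise of order $\epsilon/\mu$, in which interfaces pay a penalty of order $\mu^2$ per column. Order appears when the penalty exceeds the noise.

## III. APPLICATION TO BOUNDARY DETECTION

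Suppose that a sensor misses each boundary site independently with probability $\ell\in(0,1)$, and never raises a false alarm. Given that nothing is detected in a rectangle $\Lambda$, the posterior is proportional to $\ell^{\sum_x q_x}P(t,q)$.

*Corollary 2:* For $\ell\ne\ell_c$, the posterior fraction of boundary sites converges in probability to $\rho(\ell)$ as both sides of $\Lambda$ grow. Under the assumptions of Theorem 2, this limit is at least $(1-\delta)\lambda$ when the detection probability $1-\ell$ is below
$$1-\ell_c=\frac{\epsilon}{\epsilon+\lambda(1-\epsilon)},$$
and it is at most $\delta\lambda$ when the detection probability is above this value.

*Proof:* The posterior moment generating function of $\sum_x q_x$ is $Z^+_\Lambda(\ell e^s)/Z^+_\Lambda(\ell)$. Since $f$ is differentiable at $\ell$, Chernoff's bound gives the convergence. The rest follows from Theorem 2 and the monotonicity of $\rho$. □

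In this regime, a silent sensor with detection probability just above $1-\ell_c\approx\epsilon/\lambda$ removes almost all the layers. Under column-by-column processing, the same evidence lowers the density by a relative amount of only about $\epsilon/\lambda$.

The parameters of [1, Fig. 5] give $\ell_c\approx0.990$. Our constants are not explicit, so we do not decide whether a jump occurs for these values.

The deconvolution examples of [1] use $\epsilon=0$, for which the argument of [4] applies directly. On an $I\times J$ grid, the empty field then has probability at least $e^{-O(I+J)}$, so $f(\ell)=0$ for $\ell\le1$. Jensen's inequality gives $f(\ell)\ge\lambda\log\ell$. That prior therefore sits exactly at a transition, in agreement with the limit of (3).

## IV. CONCLUSION

We studied the MBRF under a constant likelihood ratio. Although its columns are Bernoulli sequences, it can undergo a first-order transition, and the only possible location is (3). For small comparable transition probabilities, the jump disappears at $\epsilon=\mu^{3+o(1)}$, in the sense of Theorems 2 and 3.

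Three questions remain open. The first is whether the logarithmic factors can be removed, and whether a single threshold in $\epsilon$ separates the two regimes. The second is whether $\rho$ is analytic at $\ell_c$ in the regime of Theorem 3, where only continuity is proved. The third concerns data whose likelihood ratios lie on both sides of $\ell_c$, which Theorem 1 does not cover.

## APPENDIX A
## PROOF OF THEOREM 1 AND COROLLARY 1

The following lemma is Asano's argument [10], applied to (4).

*Lemma 1:* Let the site weights $g_x$ in (4) be arbitrary complex numbers. Assume that each $G_x(z,w)=\sum_{u,v}g_x(u,v)z^uw^v$ has no zero in the closed unit bidisc. Then $S^+\ne0$ and $S^{\rm per}\ne0$.

*Proof:* Suppose that $\alpha_0+\alpha_1z+\alpha_2z'+\alpha_3zz'$ has no zero for $|z|,|z'|<1$. Setting $z'=z$ and considering the product of the roots gives $|\alpha_3|\le|\alpha_0|\neq0$. Hence its *contraction* $\alpha_0+\alpha_3z$ has no zero for $|z|<1$.

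Choose $R>1$ such that no $G_x(Rz,Rw)$ vanishes in the open bidisc. With $c=e^{-2K_d}$, assign the polynomial $1+c(z+w)+zw$ to each inner edge, and $1+cz$ to each crossing edge. These have no zero when their variables lie in the open unit disc.

Multiply all these polynomials, using separate variables. Then contract the variables attached to the same $u_x$, and those attached to the same $v_x$. The result has no zero in the open polydisc. Its value when all variables equal $1/R$ is the sum (4). □

*Proof of Theorem 1:* Here $G(z,w)=(1-\gamma z)-w(\gamma-\zeta z)$. On $|z|=1$,
$$|1-\gamma z|^2-|\gamma-\zeta z|^2=1-|\zeta|^2-2\gamma\,{\rm Re}\,[(1-\zeta)z],$$
which is positive if $\ell\in\Omega_+$. By the maximum principle, $|\gamma-\zeta z|<|1-\gamma z|$ for $|z|\le1$. So Lemma 1 applies.

If $\ell\in\Omega_-$, flip all the variables. The site polynomial becomes $(\zeta-\gamma z)-w(\gamma-z)$. On $|z|=1$,
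$$|\zeta-\gamma z|^2-|\gamma-z|^2\ge|\zeta|^2-1-2\gamma|1-\zeta|>0.$$
Since $|\zeta|>\gamma$, the same argument applies.

Finally, $\ell>0$ gives $1+\zeta>1+\gamma^2>2\gamma$. Hence $|1-\zeta^2|>2\gamma|1-\zeta|$ unless $\zeta=1$, and $\zeta<1$ exactly when $\ell>\ell_c$. □

*Proof of Corollary 1:* On a small complex disc around any positive $\ell\ne\ell_c$, the functions $n^{-2}\log Z_n^{\rm per}$ are holomorphic. Their real parts are uniformly bounded above, because $|Z(\ell)|\le Z(|\ell|)$. They converge on the real axis, so Vitali's theorem shows that $f$ is analytic there. The inequalities follow from convexity, from $\ell_c<1$, and from $Eq_x=\lambda$ under the prior [1, Corollary 1]. □

## APPENDIX B
## A RANDOM WALK ESTIMATE

*Lemma 2:* Consider two independent walks with a common step law on $\{-1,0,1\}$. If they start together, the probability $R(s)$ that they do not meet at times $1,\dots,s$ is at most $C/\sqrt{s+1}$, with $C$ absolute. If they start at adjacent points, the same bound holds, with $C$ depending on a positive lower bound for the three step probabilities.

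*Proof:* Let $m_k$ be the probability that walks started together coincide at time $k$. It is the sum of the squared point probabilities of one walk. The inequalities of Chebyshev and Cauchy–Schwarz give $m_k\ge c/\sqrt{k+1}$. Decomposing at the last meeting time gives
$$1=\sum_{k\le s}m_kR(s-k)\ge R(s)\sum_{k\le s}m_k.$$
This proves the first statement. The second follows by conditioning on a first step that separates the walks by one unit. □

## APPENDIX C
## PROOF OF THEOREM 2

We apply a contour argument of the usual type [14, ch. 7] to large blocks. Constants $c,C$ depend only on $\theta$. We have $c\mu\le K_d\le K\le C\mu$. Taking $c_0$ small, we may assume that $\eta\le K$ and $\epsilon\le1/2$.

*1) Voter Representation:* Put
$$\Theta=\sinh(\eta+2K)+\sinh\eta,\qquad r=\frac{2\sinh\eta}{\Theta}\le\frac{C\epsilon}{\mu},\qquad \pi_x=\frac r2+(1-r)\frac{A_x}K.$$
The factor $\pi_x$ is a conditional law for $\sigma_x$ given its parents. It has the following graphical construction [15]. Independently, each site of $\mathbb Z^2$ draws an arrow to the parent $x-d$ with probability $K_d/K$, and is *marked* with probability $r$. Under the *voter rule*, a marked site takes a fresh uniform spin, and an unmarked site copies the parent to which it points.

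The *line* of $x$ is the path obtained from $x$ by following arrows. We call $x$ a *descendant* of each site on its line.

Define $\kappa_x=\sinh(\eta+2A_x)/(\Theta\pi_x)$ for $x\in\Lambda$, and $\kappa_x=e^{-2(K-A_x)}$ otherwise. Then (5) is proportional to $\prod_{x\in\Lambda}\pi_x\prod_{x\in\mathbb Z^2}\kappa_x$.

The quantity $\Theta\pi_x$ is the chord of $y\mapsto\sinh(\eta+y)$ over $[0,2K]$, evaluated at $2A_x$. Hence $\kappa_x=1$ if $x\in\Lambda$ and its parents agree. The second derivative of this function lies between $y$ and $\sinh(\eta+2K)$. So the chord exceeds the function by an amount between
$$\tfrac43KA_x(K-A_x)\quad\text{and}\quad2A_x(K-A_x)\sinh(\eta+2K).$$
The chord itself lies between $(A_x/K)\sinh(\eta+2K)$ and $C\mu$. Therefore all $\kappa_x$ lie in $(0,1]$, and
$$\kappa_x\ge1-2K^2\ \ (x\in\Lambda),\qquad \kappa_x\le1-c\mu^2\ \ \text{if the parents of $x$ disagree}.\tag{6}$$
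The second bound also holds for $x\notin\Lambda$, directly from the definition.

*2) Blocks:* Let $\xi(x)=i-\beta j$, with $\beta$ chosen so that the increments of $\xi$ along a line are centered. These increments lie in an interval of length 2. By Hoeffding's maximal inequality [16], a line moves by $h$ or more within $s$ steps with probability at most $2e^{-h^2/(2s)}$.

For a constant $M\ge3$ to be chosen, set
$$H=\lceil M/\mu^2\rceil,\qquad W=\lceil5\sqrt{H\log H}\rceil,\qquad \nu=rH\log^{3/2}H.$$
For fixed $M$, the assumption on $\epsilon$ makes $\nu$ as small as desired when $c_0$ is small.

Partition the sites into *blocks* by a grid in the coordinates $(\xi,j)$, with sides $W$ and $H$. The cells are half-open, and it does not matter which endpoints are included. We take $\Lambda$ to be a rectangle of blocks. Let $B^{(k)}$ be the union of the $(2k+1)^2$ blocks centered at $B$.

The *frame* of $B$ consists of its first and last columns, and of its sites within distance 2 of an end of its $\xi$-interval. It contains every site of $B$ that has a parent or a child outside $B$.

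Let $U$ be the union of the nine frames in $B^{(1)}$. We use two notions.

- $B$ is a *defect* if $\sigma$ is not constant on $U$. Otherwise $B$ has the *sign* of $\sigma$ on $U$.
- $B$ is *regular* if the lines from $U$, followed back to the first column of $B^{(2)}$, stay in $B^{(2)}$ and carry no mark. This depends only on the arrows and marks in $B^{(2)}$.

*Property 4:* A block is irregular with probability at most $\delta_1=C/H+C\nu$.

*Proof:* There are at most $9WH$ lines, each with at most $4H$ steps. Each leaves $B^{(2)}$ with probability at most $2H^{-3}$. This contributes $C/H$. Since marks are independent of arrows, it remains to show that the expected number of sites $y\in B^{(2)}$ with a descendant in $U$ is at most $CH\log^{3/2}H$.

First, $y$ has a descendant $s$ columns later with probability at most $C/\sqrt{s+1}$. Indeed, take $n$ consecutive sites of a column. The number of their distinct ancestors $s$ columns earlier is at most one plus the number of adjacent pairs whose lines have not merged. These ancestors include every site, in an interval of $n-2s$ sites, that has a descendant $s$ columns later. Take expectations, apply Lemma 2, and let $n\to\infty$.

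The set $U$ is covered by six columns and by four strips of $\xi$-width 4. The columns contribute at most $CW\sqrt H$.

Now let $y$ be at $\xi$-distance $h\ge1$ from a strip, and put $s_0=h^2/(6\log H)$. A descendant $s_0$ or more columns later exists with probability at most $C\sqrt{\log H}/h$. For each $s<s_0$, the expected number of descendants $s$ columns later and at $\xi$-distance at least $h$ is at most $2e^{-h^2/(2s)}\le2H^{-3}$, by translation invariance. Only $s\le5H$ matters. Thus $y$ has a descendant in the strip, within $B^{(2)}$, with probability at most $C\sqrt{\log H}/h+CH^{-2}$.

Sum over $h\le5W$ and over $5H$ columns, and add the $O(H)$ sites with $h<1$. This gives the claim. □

*Property 5:* Suppose that $\sigma=+$ outside $\Lambda$, and that $\sigma$ obeys the voter rule in $B^{(2)}\cap\Lambda$. If $B$ is a regular defect, then
$$\prod_{x\in B^{(3)}}\kappa_x\le\delta_2\triangleq e^{-c\sqrt M}.$$

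*Proof:* Choose a minus site in $U$. Its line is unmarked, so it is minus and lies in $\Lambda$ back to the first column of $B^{(2)}$. Hence each of the first $H$ columns of $B^{(2)}$ contains a minus site.

Suppose first that $U$ has a plus site that is not beyond the last column of $\Lambda$. If its line stays in $\Lambda$, it is plus throughout. If not, it meets a site outside the $\xi$-range of $\Lambda$, and $B^{(2)}$ contains a whole row of blocks outside $\Lambda$. In both cases, each of the first $H$ columns of $B^{(2)}$ also contains a plus site. Each of these columns therefore has two adjacent opposite spins, and these have a common child in $B^{(3)}$. By (6), the product is at most $(1-c\mu^2)^H$.

Otherwise, all plus sites of $U$ lie beyond the last column of $\Lambda$. Then $B^{(1)}$ contains a block of $\Lambda$ that meets this column and has a minus frame. It has $W$ minus sites in that column, and their children lie outside $\Lambda$. These children contribute at most $e^{-2KW}$, and $KW\ge c\sqrt M$. □

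For a block $B\subset\Lambda$, run the voter rule in $B$ with all spins outside $B$ equal to $+$. Define
$$Z_B=E\Big[\mathbf 1\{\text{the frame of $B$ is plus}\}\prod_{x\in B}\kappa_x\Big].$$

*Property 6:* $1-Z_B\le\delta_1+CM\nu$.

*Proof:* If $B$ is regular, its frame is plus. Assume regularity, and let $y,y'$ be vertically adjacent sites with $\sigma_y=-$ and $\sigma_{y'}=+$. We claim that one of their lines carries a mark before the lines merge, within $H$ steps.

The line of $y$ stays in $B$ up to its first mark $z$. If $z$ is not on the line of $y'$, the claim holds. If it is, then before reaching $z$, the line of $y'$ must meet a mark or visit the outside of $B$. Such a mark precedes the merger, since $z$ is the first mark on the line of $y$. A visit to the outside would force a re-entry through a frame site whose line contains $z$, which contradicts regularity. This proves the claim.

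By Lemma 2, the event in the claim has probability at most $Cr\sqrt H$ for each pair. Using (6) and $1-\prod\kappa_x\le\sum(1-\kappa_x)$, we get
$$1-Z_B\le\delta_1+CK^2\,WH\,r\sqrt H\le\delta_1+CM\nu.\qquad\square$$

We choose the constants so that $Z_B\ge1/2$.

*3) Contours:* Two blocks are adjacent if they touch, possibly at a corner. Adjacent nondefect blocks have the same sign. A *contour* $\Gamma$ is a connected component of the union of the sets $B^{(3)}$ over all defects $B$. We write $|\Gamma|$ for its number of blocks.

We use a standard fact [14, ch. 7], [17]. If a finite set of blocks and its complement are both connected, then the blocks of either set that touch the other form a connected set.

It follows that, for each component $X$ of the complement of $\Gamma$, the blocks of $X$ that touch $\Gamma$ share a sign $s(X)$. The frames of the blocks of $\Gamma$ that touch $X$ also have this sign. It also follows that any block $B_0$ not of sign $+$ lies in, or is surrounded by, a contour whose unbounded complementary component has sign $+$. We consider only such contours. A component with $s(X)=-$ lies in $\Lambda$, together with the blocks that touch it, because $\Lambda$ is a rectangle of blocks.

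Label $\Gamma$ by its set $\Delta$ of defects and by the signs $s(X)$. At most $C_1^m$ labeled contours of size $m$ contain or surround $B_0$, with $C_1$ absolute.

Fix a labeled contour and a compatible configuration $\omega$ outside it. The factors attached to sites outside $\Gamma$ are then determined; call their product $F$. The sum over the spins in $\Gamma$ is at most
$$F\cdot E\Big[\mathbf 1\{\text{all }B\in\Delta\text{ are defects}\}\prod_{x\in\Gamma}\kappa_x\Big],$$
where the voter rule is run in $\Gamma\cap\Lambda$ with the other spins frozen.

A maximal subfamily of $\Delta$ with disjoint sets $B^{(3)}$ has at least $|\Gamma|/361$ members, since its sets $B^{(9)}$ cover $\Gamma$. The regularity events of these members are independent. By Properties 4 and 5, the sum is at most $F(\delta_1+\delta_2)^{|\Gamma|/361}$, provided that $\delta_1+\delta_2\le1$.

Now flip $\omega$ in every component with $s(X)=-$. Set all frames in $\Gamma$ to $+$, and leave the other spins of $\Gamma\cap\Lambda$ free. The product $F$ is unchanged, because the factors attached to sites of $\Lambda$ are invariant under a flip. The new configurations have total weight
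$$F\prod_{B\subset\Gamma\cap\Lambda}Z_B\ge F\,2^{-|\Gamma|}.$$
For a given label, the flip is injective in $\omega$. So the labeled contour has probability at most $2^{|\Gamma|}(\delta_1+\delta_2)^{|\Gamma|/361}$.

Finally, let $x$ lie in a block $B_0\subset\Lambda$. Condition on $B_0$ having sign $+$, and on all spins except its nonframe spins. The latter then have the weights that define $Z_{B_0}$. A minus spin at $x$ requires a mark among the first $H$ sites of its line, so it has conditional probability at most $rH/Z_{B_0}\le2\nu$. Altogether,
$$\langle v_x\rangle=\mathbb P(\sigma_x=-)\le2\nu+\sum_{m\ge1}(2C_1)^m(\delta_1+\delta_2)^{m/361}.$$
Choose $M$ large, and then $c_0$ small. The right side is then at most $\delta/2$, uniformly in $\Lambda$ and $x$.

*4) The Jump:* The map $x\mapsto-x$ exchanges $u$ and $v$ in (4), and sends $\Lambda$ to a rectangle of blocks of the reflected grid. Hence $\langle u_x\rangle\le\delta/2$ as well. Since $1-\gamma^2\ge\lambda$, Property 2 gives
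$$N^+-N^-\ge(1-\delta)\lambda|\Lambda|.$$
The functions $|\Lambda|^{-1}\log Z^\pm_\Lambda$ are convex in $\log\ell$ and converge to $f$. All limit points of $N^\pm/|\Lambda|$ therefore lie in $[\rho_-,\rho_+]$. This proves the bound on the jump. The remaining assertions follow from Corollary 1. □

## APPENDIX D
## PROOF OF THEOREM 3

Constants are absolute in this Appendix. By increasing $C_0$, we may assume that $\mu$ is as small as needed, since otherwise the hypothesis contradicts $\epsilon<1$. In particular, $\mu/4\le K\le2\mu$.

*1) Expansion in Paths:* Put $s=1-2u$ and $s'=1-2v$. For $\ell>0$,
$$g(u,v)=\tfrac14(1+\zeta-2\gamma)\big[1+\vartheta(s+s')+Yss'\big],$$
where
$$\vartheta=\frac{1-\zeta}{1+\zeta-2\gamma},\qquad Y=\frac{1+\zeta+2\gamma}{1+\zeta-2\gamma}.$$
At $\ell_c$, we have $\vartheta=0$ and $Y=Y_c\triangleq\coth(K+\eta)>1$. The edge factors in (4) are proportional to $1+y_ds'_xs_{x+d}$, with $y_d=\tanh K_d$.

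Let $\Xi_n(Y,\vartheta)$ be the uniform average, over the spins on the torus, of
$$\prod_x\big[1+\vartheta(s_x+s'_x)+Ys_xs'_x\big]\prod_{(x,d)}\big(1+y_ds'_xs_{x+d}\big).$$
Then $n^{-2}\log Z_n^{\rm per}$ and $n^{-2}\log\Xi_n$ differ by an analytic function of $\ell$ that does not depend on $n$.

Form the graph whose vertices are the spins. It has a *rung* of weight $Y$ between $s_x$ and $s'_x$, and a *link* of weight $y_d$ between $s'_x$ and $s_{x+d}$. Expanding the product expresses $\Xi_n$ as a sum over a family of subgraphs that includes all even subgraphs. Each has the product of its edge weights, times a factor $\vartheta$ per odd vertex. In particular, $\Xi_n$ is a polynomial in $Y$ and $\vartheta^2$ with nonnegative coefficients, of degree at most $n^2$ in $Y$.

As in [18], a subgraph with $2m$ odd vertices is an edge-disjoint union of an even subgraph and $m$ self-avoiding paths. Let $\chi(Y)$ be the total weight of the self-avoiding paths from a vertex of the infinite graph, maximized over that vertex. Paths on the torus lift to such paths. So, for real $\vartheta$ and $Y>0$,
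$$\Xi_n(Y,0)\le\Xi_n(Y,\vartheta)\le\Xi_n(Y,0)\exp\big(2n^2\chi(Y)\vartheta^2\big).\tag{7}$$

*2) Summability of Paths:* Let $L=\log(2/\mu)$, $\eta_0=M\mu^3L$ and $Y_0=\coth(K+\eta_0)$, with $M$ a large constant. For small $\mu$ we have $\eta_0\le K$, and so $1/Y_0\le4\mu$. Since $\eta\ge\epsilon/2$, taking $C_0>2M$ gives $Y_c<Y_0$. We show that $\chi(Y_0)<\infty$.

The inequality $\coth x\le1/x+x/3$ gives
$$\varrho\triangleq Y_0\sum_dy_d\le1-\frac{\eta_0}{2K}+\frac{2K^2}3\le e^{-k},\qquad k\triangleq\frac{M\mu^2L}{8}\ge\mu^2.$$

Remove the initial and final rungs of a path, if present. This affects only a finite factor. Cut the path wherever two links follow each other. Each resulting *run* is monotone in $j$ and alternates links and rungs. A run with $m$ links has weight $Y_0^{-1}\varrho^m$ times the probability of its steps, when these are drawn independently with probabilities proportional to $y_d$.

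Two consecutive runs, of lengths $m$ and $m'$, leave their common vertex in the same horizontal direction and do not meet again. Impose this only on the $\lfloor\min(m,m')/2\rfloor$ steps of each run nearest to that vertex. Different cuts then involve disjoint steps. By Lemma 2, each cut contributes a factor at most $C\min(m,m')^{-1/2}$.

Hence $\chi(Y_0)$ is finite if $\sum_{a\ge0}\phi^{\mathsf T}\mathcal M^a\phi$ converges, where, for $m,m'\ge1$,
$$\phi(m)=e^{-km/2},\qquad \mathcal M(m,m')=C\mu\,\frac{e^{-k(m+m')/2}}{\sqrt{\min(m,m')}}.$$
The squared Hilbert–Schmidt norm of $\mathcal M$ is at most
$$C\mu^2\sum_m\frac{e^{-km}}m\sum_{m'}e^{-km'}\le\frac{C\mu^2}{k}\log\Big(1+\frac1k\Big)\le\frac CM.$$
This is less than 1 for large $M$. Thus $\chi$ is bounded on a neighborhood of $Y_c$.

*3) Differentiability:* The functions $\psi_n(Y)=n^{-2}\log\Xi_n(Y,0)$ are convex in $\log Y$, with slopes in $[0,1]$, and are bounded at $Y_c$. Along a subsequence, they converge to a function $\psi$. By (7), near $\ell_c$,
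$$f(\ell)=\text{(analytic function)}+\psi(Y(\ell))+O\big((\ell-\ell_c)^2\big).$$
It therefore suffices to show that $\psi$ is differentiable at $Y_c$.

Let $0<\vartheta<Y_c-1$, and let $Y$ be complex with $|Y-Y_c|<\vartheta$. We check that $\Xi_n(Y,\vartheta)\neq0$. For $z,w\ne-1$ in the closed unit disc, put $a=(1-z)/(1+z)$ and $b=(1-w)/(1+w)$. Both have nonnegative real part. The site polynomial of Lemma 1 is
$$(1+z)(1+w)\big[(1+\vartheta a)+b(\vartheta+Ya)\big].$$
Multiply the bracket by the conjugate of $\vartheta+Ya$. The real part of the result is at least
$$\vartheta+{\rm Re}(Ya)+\vartheta|a|^2\,{\rm Re}\,Y\ge\vartheta(1-|a|+|a|^2)>0.$$
If $z=-1$, the polynomial equals $2[\vartheta(1+w)+Y(1-w)]$, which has no zero for $|w|\le1$ because ${\rm Re}\,Y>0$. The case $w=-1$ is symmetric. So Lemma 1 applies.

Consequently, the functions
$$\Phi_{n,\vartheta}(y)=\frac1{n^2\vartheta}\log\frac{\Xi_n(Y_c+\vartheta y,\vartheta)}{\Xi_n(Y_c,\vartheta)}$$
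are holomorphic for $|y|<1$ and vanish at 0. By the positivity of the coefficients, their real parts are at most $\vartheta^{-1}\log(1+\vartheta/Y_c)\le1$. They thus form a normal family. For real $y$ and small $\vartheta$, (7) gives
$$\Phi_{n,\vartheta}(y)=\frac{\psi_n(Y_c+\vartheta y)-\psi_n(Y_c)}{\vartheta}+O(\vartheta),$$
uniformly in $n$.

Let $n\to\infty$ and then $\vartheta\to0$, along subsequences. We obtain a holomorphic function equal to $y\,\psi'(Y_c+)$ for $y>0$, and to $y\,\psi'(Y_c-)$ for $y<0$. The two one-sided derivatives therefore coincide. □
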